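\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\caC}{\mathcal C}
\newcommand{\caL}{\mathcal L}
\newcommand{\caM}{\mathcal M}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\mfa}{\mathfrak a}
\newcommand{\mfb}{\mathfrak b}
\newcommand{\tmfb}{\tilde{\mathfrak b}}
\newcommand{\dd}{\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[Well-posedness of the DMPK equation]{A short proof of well-posedness for the DMPK equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Butz proved that, in the symmetry classes $\beta=1,2$, the transmission eigenvalues of the transfer matrix diffusion started at the identity have the law of the unique strong solution of the DMPK equation, and that they are distinct and lie in $(0,1)$ at all positive times. We give a short, self-contained proof. In hyperbolic coordinates the equation has additive noise and a convex potential. Multiplying this potential by the time gives a Lyapunov function that stays finite at a degenerate initial condition, so that a single supermartingale yields non-explosion, non-collision and the immediate separation of the eigenvalues. The construction of the solution works for every real $\beta\geq1$.
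\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a Brownian motion in the real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices obey, in a suitable normalization, Dyson's equation \cite{dyson}
\begin{equation}\label{dyson}
\dd x_k=\dd B_k+\frac\beta2\sum_{l\neq k}\frac{\dd s}{x_k-x_l},\qquad k=1,\dots,N.
\end{equation}
The singular drift raises two questions: whether distinct particles can meet, and whether particles that start at the same point separate. The first is settled by a logarithmic Lyapunov function \cite{mckean,rogersshi}. The second is usually treated by an additional argument, see \cite[Section 4.3]{agz}.

Both questions recur in the model of a disordered wire with $N$ channels due to Dorokhov \cite{dorokhov} and Mello, Pereyra and Kumar \cite{mpk}, which is reviewed in \cite{beenakker}. We use the formulation of \cite{bdr,butz}. Put
\[
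\gamma=\beta(N-1)+2.
\]
Let $E_2=\bbC^{N\times N}$ with the real inner product $\Re\tr(b^*b')$, and let $E_1\subset E_2$ be the subspace of complex symmetric matrices. For $\beta\in\{1,2\}$, let $\sqrt\gamma\,\mfb$ be a standard Brownian motion in $E_\beta$. Let $\sqrt N\,\mfa_+$ and $\sqrt N\,\mfa_-$ be standard Brownian motions in the skew-Hermitian matrices, jointly independent of $\mfb$. They are independent of each other if $\beta=2$, while $\mfa_-=\overline{\mfa_+}$ if $\beta=1$. The transfer matrix of a wire of length $s$ is defined by the linear It\^o equation
\begin{equation}\label{transfer}
\dd\caM=\dd\caL\,\caM,\qquad \caM(0)=1_{2N},\qquad
\caL=\begin{pmatrix}\mfa_+&\mfb\\ \mfb^*&\mfa_-\end{pmatrix}.
\end{equation}
Write $\caM_{\pm\pm}$ for its four $N\times N$ blocks. The \emph{transmission eigenvalues} $T^\caM_1\leq\dots\leq T^\caM_N$ are the reciprocals of the eigenvalues of $\caM_{++}^*\caM_{++}$. They lie in $(0,1]$, and all of them equal $1$ at $s=0$. The counterpart of \eqref{dyson} is the DMPK equation
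\begin{equation}\label{dmpk}
\begin{split}
\dd T_k&=v_k(T)\,\dd s+2T_k\sqrt{(1-T_k)/\gamma}\;\dd B_k,\\
v_k(T)&=-T_k+\frac{2T_k}{\gamma}\Bigl(1-T_k+\frac\beta2\sum_{l\neq k}\frac{T_k+T_l-2T_kT_l}{T_k-T_l}\Bigr),
\end{split}
\end{equation}
where $B$ is a standard Brownian motion in $\bbR^N$ with respect to some filtration.

We label the coordinates in increasing order and set $D_N=\{0<T_1<\dots<T_N<1\}$. A \emph{solution} is a continuous adapted process $(T(s))_{s\geq0}$ in $\overline{D_N}$ that satisfies \eqref{dmpk} in integrated form on every compact subinterval of $(0,\infty)$. In particular, its coordinates must be distinct at Lebesgue-almost every time, so that the drift is defined. A solution is \emph{strong} if it is adapted to the completed filtration of $B$. Our aim is a short proof of the main theorem of \cite{butz}.

\begin{thm}[Butz]\label{main}
Let $N\geq1$ and $\beta\in\{1,2\}$. Equation \eqref{dmpk} has a strong solution $T$ with $T(0)=(1,\dots,1)$, and every solution with this initial value and the same $B$ is indistinguishable from $T$. Almost surely, $T(s)\in D_N$ for all $s>0$. The processes $T$ and $T^\caM$ have the same law on $C([0,\infty),\bbR^N)$.
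\end{thm}

The proof in \cite{butz} begins with a Lyapunov argument for initial values in $D_N$. It continues with a comparison principle, the uniform convergence of a monotone approximation, and a proof that the limit leaves the boundary. To identify the law, it shows that the spectrum is simple with high probability at small times, and then rebuilds the transfer matrix from stochastic equations for its unitary factors.

There are also general theories for equations of this kind. In the coordinates $T_k=\cosh^{-2}x_k$, equation \eqref{dmpk} describes a radial Heckman--Opdam process, and the work closest to ours is that of Schapira \cite{schapira}. He constructs such processes from their heat semigroup and Dirichlet form, excludes collisions by a Girsanov reduction to Dunkl processes, and uses the transition density to start on the boundary. Singular convex potentials can also be handled by multivalued stochastic equations \cite{cepalepingle,demni}. Graczyk and Ma{\l}ecki \cite{gm} treat a large class of repelling particle systems through symmetric polynomials, with separate arguments for non-explosion, departure from degenerate points and non-collision; see \cite{malecki} for a recent extension.

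None of these results is used below. In the coordinates $x$ the drift comes from a convex potential $\Phi$, and for any fixed interior point $a$ the process
\[
s\,\bigl(\Phi(x(s))-\Phi(a)-N\bigr)+\gamma\,|x(s)-a|^2
\]
turns out to be a local supermartingale. The singular term has weight zero at $s=0$. The resulting estimate is therefore uniform as the starting point approaches the boundary, and it answers both of the questions above at once. On the matrix side it then suffices to consider nondegenerate initial values and to pass to a limit. We need only basic It\^o calculus, the maximal inequality for supermartingales and the Taylor expansion of a simple eigenvalue.

The time weight is borrowed from the smoothing estimate for deterministic gradient flows of convex functions \cite{brezis}; we are not aware of an earlier use of it for the present purpose. The other ingredients are familiar. The coordinates $x$ and the potential appear in \cite{benrej}, the contraction \eqref{contract} is the uniqueness argument of \cite{cepalepingle,schapira}, and approximation from the interior is used in \cite{agz,butz}. The eigenvalue computation in Lemma \ref{matrix} is the standard one, given as a formal derivation in \cite{bdr,butz}.

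Subsection \ref{sec:sde} solves \eqref{dmpk} for all $\beta\geq1$, and Subsection \ref{sec:law} identifies the law for $\beta=1,2$. Subsection \ref{sec:general} records what the argument gives for other potentials.

\section{Analysis of the transmission eigenvalue process}

\subsection{The strong solution}\label{sec:sde}

\begin{thm}\label{sde}
Let $\beta\geq1$ be real, and fix a deterministic $T(0)\in\overline{D_N}$ with $T_1(0)>0$. Then \eqref{dmpk} has a strong solution with this initial value. It is unique pathwise and in law, and almost surely $T(s)\in D_N$ for all $s>0$.
\end{thm}

We first change coordinates. The relations
\[
\lambda_k=\cosh^2x_k,\qquad T_k=1/\lambda_k
\]
define a diffeomorphism from $\caC=\{x_1>\dots>x_N>0\}$ onto $D_N$. It extends to a homeomorphism from $\overline\caC$ onto $\overline{D_N}\cap\{T_1>0\}$, which we write as $T=\cosh^{-2}x$. On $\caC$ define
\[
V=\prod_{k<l}(\lambda_k-\lambda_l),\qquad S=\prod_k\sinh2x_k,\qquad \Phi=-\log\bigl(V^\beta S\bigr),
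\]
and consider the equation
\begin{equation}\label{xeq}
\dd x=-\frac1{2\gamma}\nabla\Phi(x)\,\dd s-\frac1{\sqrt\gamma}\,\dd B .
\end{equation}
We have $-\partial_k\Phi=2\coth2x_k+\beta\sum_{l\neq k}\sinh(2x_k)/(\lambda_k-\lambda_l)$. Since $\cosh2x_k=2\lambda_k-1$ and $\sinh^22x_k=4\lambda_k(\lambda_k-1)$, It\^o's formula turns \eqref{xeq} into
\begin{equation}\label{leq}
\dd\lambda_k=\frac2\gamma\Bigl(2\lambda_k-1+\beta\sum_{l\neq k}\frac{\lambda_k(\lambda_k-1)}{\lambda_k-\lambda_l}\Bigr)\dd s-2\sqrt{\lambda_k(\lambda_k-1)/\gamma}\;\dd B_k .
\end{equation}
In turn, $\dd T_k=-T_k^2\,\dd\lambda_k+T_k^3\,\dd\langle\lambda_k\rangle$ has the noise term of \eqref{dmpk} and the drift
\[
\frac{2T_k}\gamma\Bigl(-T_k+\beta\sum_{l\neq k}\frac{T_l(1-T_k)}{T_k-T_l}\Bigr).
\]
This equals $v_k(T)$, because $2T_l(1-T_k)=(T_k+T_l-2T_kT_l)-(T_k-T_l)$. The substitutions are invertible, so \eqref{dmpk}, \eqref{xeq} and \eqref{leq} are equivalent as long as $T\in D_N$.

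\begin{lma}\label{potential}
For $\beta\geq1$, the smooth function $\Phi$ is convex on $\caC$, tends to $+\infty$ at every point of $\partial\caC$, and satisfies $\Delta\Phi\leq|\nabla\Phi|^2$.
\end{lma}

\begin{proof}
Convexity follows from $\lambda_k-\lambda_l=\sinh(x_k-x_l)\sinh(x_k+x_l)$ and the convexity of $-\log\sinh$. The second claim holds because $V^\beta S$ is continuous on $\overline\caC$ and vanishes on $\partial\caC$.

For the third, fix $x\in\caC$. As $\Phi$ is affine in $\beta$, the function
\[
q(\beta)=|\nabla\Phi|^2-\Delta\Phi=\frac{\Delta(V^\beta S)}{V^\beta S}
\]
is convex in $\beta\in\bbR$. Clearly $q(0)=4N$. Next, $\sinh(2jx_k)/\sinh(2x_k)$ is a polynomial of degree exactly $j-1$ in $\lambda_k$. By Vandermonde's formula, $VS$ is therefore a constant multiple of $\det(\sinh2jx_k)_{j,k=1}^N$ (this is Weyl's denominator formula). Every term of this determinant is an eigenfunction of $\Delta$ with eigenvalue $4\sum_{j=1}^Nj^2$. Thus $q(1)=4\sum_j j^2\geq q(0)$, and convexity gives $q(\beta)\geq q(1)>0$ for $\beta\geq1$.
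\end{proof}

Let $x$ and $x'$ be continuous on an interval $[0,\tau)$, and suppose that on $(0,\tau)$ they lie in $\caC$ and solve \eqref{xeq} with the same $B$. The noise cancels in their difference, so convexity gives
\[
\frac{\dd}{\dd s}|x-x'|^2=-\frac1\gamma\,(x-x')\cdot\bigl(\nabla\Phi(x)-\nabla\Phi(x')\bigr)\leq0 .
\]
Hence
\begin{equation}\label{contract}
|x(s)-x'(s)|\leq|x(0)-x'(0)|\qquad(0\leq s<\tau).
\end{equation}

The noise in \eqref{xeq} is additive and $\nabla\Phi$ is locally Lipschitz on $\caC$. For $\xi\in\caC$, pathwise Picard iteration thus gives a maximal solution $x^\xi$ in $\caC$ with $x^\xi(0)=\xi$. It is adapted to $B$, measurable in $(\xi,B)$, and defined up to a lifetime $\zeta>0$. If $\zeta<\infty$, it leaves every compact subset of $\caC$ as $s\uparrow\zeta$. Fix $a\in\caC$ and put
\[
F(s,x)=s\bigl(\Phi(x)-\Phi(a)-N\bigr)+\gamma|x-a|^2 .
\]

\begin{lma}\label{lyapunov}
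Let $\beta\geq1$ and $\xi\in\caC$. Then $\zeta=\infty$ almost surely. For each $t>0$ there is a constant $K$, independent of $\xi$, such that
\begin{equation}\label{maximal}
\bbP\Bigl(\sup_{0<s<t}F\bigl(s,x^\xi(s)\bigr)>R\Bigr)\leq\frac{\gamma|\xi-a|^2+K}{R}\qquad(R>0).
\end{equation}
\end{lma}

\begin{proof}
The generator of \eqref{xeq} is $\frac1{2\gamma}(\Delta-\nabla\Phi\cdot\nabla)$. Before time $\zeta$, the drift of $F(s,x^\xi(s))$ is therefore
\[
\Bigl[\Phi(x)+\nabla\Phi(x)\cdot(a-x)-\Phi(a)\Bigr]+\frac s{2\gamma}\Bigl[\Delta\Phi(x)-|\nabla\Phi(x)|^2\Bigr],\qquad x=x^\xi(s).
\]
Both brackets are nonpositive by Lemma \ref{potential}. Since $\Phi$ lies above its tangent plane at $a$, there is also a $K\geq0$ with
\begin{equation}\label{lower}
F(s,x)\geq\frac\gamma2|x-a|^2-K\qquad(0\leq s\leq t,\ x\in\caC).
\end{equation}
So $F(s,x^\xi(s))+K$, stopped when $x^\xi$ exits a compact subset of $\caC$, is a nonnegative supermartingale on $[0,t]$ with initial value $\gamma|\xi-a|^2+K$. Apply the maximal inequality and let the compact sets exhaust $\caC$. This proves \eqref{maximal} with the supremum taken over $0<s<t\wedge\zeta$.

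In particular, that supremum is almost surely finite. On the event $\{\zeta<t\}$, both $|x^\xi-a|$ and $\Phi(x^\xi)$ are then bounded above on $[\zeta/2,\zeta)$, by \eqref{lower} and the definition of $F$. This confines the path to a compact subset of $\caC$, which is impossible. Hence $\bbP(\zeta<t)=0$ for every $t$.
\end{proof}

\begin{cor}\label{stay}
Let $\beta\geq1$, and let $T$ be a continuous adapted process that satisfies \eqref{dmpk} before the time $\tau=\inf\{s\geq0:T(s)\notin D_N\}$. Almost surely on the event $\{T(0)\in D_N\}$, we have $\tau=\infty$ and $T=\cosh^{-2}x^\xi$, where $\xi\in\caC$ corresponds to $T(0)$.
\end{cor}

\begin{proof}
The initial value is independent of $B$, so Lemma \ref{lyapunov}, applied conditionally on $T(0)$, shows that $x^\xi$ exists for all times. By \eqref{contract}, $T=\cosh^{-2}x^\xi$ on $[0,\tau)$. If $\tau$ were finite, continuity would give $T(\tau)=\cosh^{-2}x^\xi(\tau)\in D_N$. This is impossible, as $D_N$ is open.
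\end{proof}

\begin{proof}[Proof of Theorem \ref{sde}]
\emph{Existence.} Let $\xi\in\overline\caC$ correspond to $T(0)$, and choose $\xi_n\in\caC$ with $\xi_n\to\xi$. By \eqref{contract}, the paths $x^{\xi_n}$ almost surely converge uniformly on $[0,\infty)$. The limit, which we call $x^\xi$, is continuous, adapted to $B$, and starts at $\xi$.

Set $\Phi=+\infty$ on $\partial\caC$. For $s>0$, the map $F(s,\cdot):\overline\caC\to(-\infty,+\infty]$ is then continuous. So if $F(s,x^\xi(s))>R$ for some $s\in(0,t)$, the same is true of $x^{\xi_n}$ for all large $n$. By Fatou's lemma, \eqref{maximal} holds for $x^\xi$ as well. Letting $R\to\infty$ and then $t\to\infty$, we find that almost surely $F(s,x^\xi(s))<\infty$ for all $s>0$. In other words,
\[
x^\xi(s)\in\caC\qquad\text{for all }s>0 .
\]
On a compact subinterval of $(0,\infty)$ the path $x^\xi$ thus stays in a compact subset of $\caC$. There $\nabla\Phi(x^{\xi_n})\to\nabla\Phi(x^\xi)$ uniformly, and the integrated form of \eqref{xeq} passes to the limit. Hence $\cosh^{-2}x^\xi$ is a strong solution that lies in $D_N$ at all positive times.

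\emph{Uniqueness.} By \eqref{contract}, a solution with the given initial value that lies in $D_N$ at all positive times equals $\cosh^{-2}x^\xi$. This is a fixed measurable function of $B$, so its law is determined too.

Our definition also admits solutions that touch $\partial D_N$, and it remains to rule these out. Let $T$ be any solution. By Corollary \ref{stay}, applied from each rational time on, it suffices to show that $T(r)\in D_N$ for arbitrarily small rational $r>0$. Since $T$ is continuous, $T_1(0)>0$, and the coordinates are distinct at almost every time, each interval $(0,\epsilon)$ contains an open interval on which $0<T_1<\dots<T_N\leq1$. If $T_N$ were identically $1$ there, its noise term would vanish and its drift would be $v_N=-1+\beta(N-1)/\gamma=-2/\gamma\neq0$, which is absurd. So $T_N<1$ at some point of that interval, and by continuity at a rational one.
\end{proof}

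\subsection{Identification of the law}\label{sec:law}

Now let $\beta\in\{1,2\}$. The definition of $\caL$ gives the multiplication rules
\begin{equation}\label{table}
\begin{gathered}
\dd\mfa_\pm^*\,\dd\mfa_\pm=\dd\mfb^*\,\dd\mfb=\dd\mfb\,\dd\mfb^*=1_N\,\dd s,\\
\dd\mfb_{kl}\,\dd\overline{\mfb_{kl}}=\frac\beta\gamma\,\dd s,\qquad \dd\mfb_{kl}\,\dd\mfb_{lk}=0\qquad(k\neq l).
\end{gathered}
\end{equation}
In matrix products, $\cosh\xi$, $\sinh\xi$ and $\tanh\xi$ denote diagonal matrices. For $\xi\in\overline\caC$ define two $N\times N$ processes by
\[
\begin{pmatrix}P\\Q\end{pmatrix}=\caM\begin{pmatrix}\cosh\xi\\ \sinh\xi\end{pmatrix},
\qquad\text{so that}\qquad
\begin{aligned}
\dd P&=\dd\mfa_+\,P+\dd\mfb\,Q,\\
\dd Q&=\dd\mfb^*P+\dd\mfa_-\,Q .
\end{aligned}
\]
Since $\mfa_\pm$ are skew-Hermitian and independent of $\mfb$, the rules \eqref{table} yield
\begin{equation}\label{PP}
\dd(P^*P)=\dd(Q^*Q)=P^*\dd\mfb\,Q+Q^*\dd\mfb^*P+(P^*P+Q^*Q)\,\dd s .
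\end{equation}
Hence $P^*P-Q^*Q=1_N$ at all times. For $\beta=1$ we have $\mfa_+^\top=-\mfa_-$ and $\mfb^\top=\mfb$, and in the same way
\[
\dd(P^\top Q)=Q^\top\dd\mfb\,Q+P^\top\dd\overline\mfb\,P+(P^\top Q+Q^\top P)\,\dd s .
\]
In this case $P^\top Q$ therefore remains symmetric.

Let $\lambda_1\geq\dots\geq\lambda_N\geq1$ be the eigenvalues of $P^*P$, and put $T^{\caM,\xi}_k=1/\lambda_k$. This process is continuous and starts at $\cosh^{-2}\xi$, and $T^{\caM,0}=T^\caM$.

\begin{lma}\label{matrix}
For $\beta\in\{1,2\}$ and $\xi\in\caC$, the process $T^{\caM,\xi}$ has the law of $\cosh^{-2}x^\xi$.
\end{lma}

\begin{proof}
Let $\tau$ be the exit time of $T^{\caM,\xi}$ from $D_N$. For $s<\tau$, write $\lambda_k=\cosh^2y_k$ with $y\in\caC$, and choose a unitary $W$ with $W^*P^*PW=\diag(\lambda)$. Since $Q^*Q=P^*P-1_N$, both
\[
U_+=PW(\cosh y)^{-1}\qquad\text{and}\qquad U_-=QW(\sinh y)^{-1}
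\]
are unitary.

For $\beta=1$ we can arrange that $U_-=\overline{U_+}$. Indeed, with $G=U_+^\top U_-$, the symmetry of $P^\top Q$ reads $G\tanh y=(\tanh y)\,G^\top$. Multiplying each side by its adjoint gives $G(\tanh y)^2G^*=(\tanh y)^2$, so the unitary $G$ is diagonal. Replacing $W$ by $WG^{-1/2}$ turns $G$ into $1_N$, as required.

These choices can be made as Borel functions of $(P,Q)$: begin with the eigenvectors whose first nonzero entry is positive, and use principal square roots. For $s\geq\tau$ put $U_\pm=1_N$. At every time, $b\mapsto U_+^*bU_-$ is then an isometry of $E_\beta$. By L\'evy's characterization,
\[
\tmfb(s)=\int_0^sU_+^*\,\dd\mfb\,U_-
\]
is a Brownian motion with the law of $\mfb$. In particular, $B_k=-\sqrt\gamma\,\Re\tmfb_{kk}$ defines a standard Brownian motion in $\bbR^N$.

By \eqref{PP}, before time $\tau$ the matrix $\dd H=W^*\,\dd(P^*P)\,W$ has the entries
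\begin{align*}
\dd H_{kk}&=(2\lambda_k-1)\,\dd s-2\sqrt{\lambda_k(\lambda_k-1)/\gamma}\;\dd B_k,\\
\dd H_{kl}&=\sqrt{\lambda_k(\lambda_l-1)}\;\dd\tmfb_{kl}+\sqrt{\lambda_l(\lambda_k-1)}\;\dd\overline{\tmfb_{lk}}\qquad(k\neq l).
\end{align*}
The ordered eigenvalues are smooth functions on the open set of Hermitian matrices with simple spectrum. For distinct $\lambda_l$ and small Hermitian $h$, the $k$-th eigenvalue of $\diag(\lambda)+h$ is
\[
\lambda_k+h_{kk}+\sum_{l\neq k}\frac{|h_{kl}|^2}{\lambda_k-\lambda_l}+O(\|h\|^3),
\]
see \cite[Chapter II]{kato}. We apply It\^o's formula to these functions of $P^*P$. The matrix $W$ serves only to express their derivatives at the current point, so no regularity of $W$ in $s$ is needed. Using \eqref{table} for $\tmfb$, we get
\[
\dd\lambda_k=\dd H_{kk}+\sum_{l\neq k}\frac{\dd H_{kl}\,\dd\overline{H_{kl}}}{\lambda_k-\lambda_l}
=\dd H_{kk}+\frac\beta\gamma\sum_{l\neq k}\frac{2\lambda_k\lambda_l-\lambda_k-\lambda_l}{\lambda_k-\lambda_l}\,\dd s .
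\]
The last numerator equals $2\lambda_k(\lambda_k-1)-(2\lambda_k-1)(\lambda_k-\lambda_l)$, and $1-\beta(N-1)/\gamma=2/\gamma$. So this is \eqref{leq}, and $T^{\caM,\xi}$ satisfies \eqref{dmpk} before time $\tau$. Corollary \ref{stay} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{sde} gives every assertion except the equality in law, with $T=\cosh^{-2}x^0$. Let $\xi\to0$ within $\caC$. Then $P=\caM_{++}\cosh\xi+\caM_{+-}\sinh\xi$ tends to $\caM_{++}$ locally uniformly in $s$, and hence $T^{\caM,\xi}\to T^\caM$ locally uniformly. On the other hand, for a fixed driving Brownian motion, \eqref{contract} gives $\sup_s|x^\xi(s)-x^0(s)|\leq|\xi|$. The common law in Lemma \ref{matrix} thus converges weakly both to the law of $T^\caM$ and to the law of $T$. These two laws are therefore equal.
\end{proof}

\subsection{Other processes with a convex repulsive potential}\label{sec:general}

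The construction of $x^\xi$ and the contraction \eqref{contract} use nothing about $\Phi$ beyond Lemma \ref{potential}, so they prove the following. Let $\gamma>0$, and let $\caC\subset\bbR^N$ be nonempty, open and convex. Let $\Phi$ be smooth and convex on $\caC$, tend to $+\infty$ at every boundary point, and satisfy $\Delta\Phi\leq|\nabla\Phi|^2$. Then from each point of $\overline\caC$ there starts exactly one continuous process that lies in $\caC$ and solves \eqref{xeq} at all positive times, and this process is adapted to $B$.

Dyson's equation \eqref{dyson} with $\beta\geq1$ is an example. Take $\gamma=1$, $\caC=\{x_1>\dots>x_N\}$ and $\Phi=-\beta\sum_{k<l}\log(x_k-x_l)$, and replace $B$ by $-B$. The Vandermonde determinant is harmonic, so the convex function $q(\beta)=|\nabla\Phi|^2-\Delta\Phi$ vanishes at $0$ and $1$ and is nonnegative for $\beta\geq1$. This recovers the well-posedness of \eqref{dyson} from degenerate initial conditions \cite[Proposition 4.3.5]{agz}. The method needs coordinates with additive noise and a convex potential, so it does not replace the results of \cite{gm,malecki} for general coefficients.

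\end{document}
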